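# The Price of Ranking in Filter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic classifier trees are trained once and then predict the top $j$ labels for any $j$, with a square-root regret bound. Filter trees have a linear regret bound, but return a single label. We ask what it costs to have both properties: one model, built from binary classifiers, whose regret for recall at $j$ is linear in the binary regret for every $j$ in a given set $K$ of cutoffs. Our main result is that the optimal constant for $K=\{1,\dots,k\}$ is $\log_2 k+O(1)$, whatever the number of labels. For arbitrary $K$, it is $\Theta(1+H(K))$, where $H(K)$ is the largest entropy of the partition that $K$ induces on an interval of positions. The lower bounds hold for all adaptive reductions to weighted binary classification. The upper bounds are attained by filter networks, a generalization of filter trees whose cost per example is logarithmic in the number of labels.

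## 1 Introduction

In classification with very many labels, a prediction is usually a short list. The length of that list is often unknown at training time, because one model is evaluated at several cutoffs or serves several applications.

Dembczyński et al. [6] compare two consistent label tree methods. *Probabilistic classifier trees* (PCTs) estimate the whole label distribution. A single PCT can therefore be used at every cutoff, and its regret is of the order of the square root of the log-loss regret of its nodes. *Filter trees* (FTs) [4] run an elimination tournament among the labels, with a binary classifier deciding each match. Their regret is linear in the regret of these classifiers. For $m$ labels, the constant in this bound, called the *regret ratio*, is $\lceil\log_2 m\rceil$, and error-correcting tournaments lower it to 5.5 [4]. However, [6] lists the inability to rank labels among the drawbacks of FTs.

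The comparison suggests a question that, to our knowledge, has not been studied. For a PCT, postponing the choice of the cutoff is free. What does it cost for a method with a linear regret bound?

The main contribution of this paper is the answer. Let $\rho^*(K)$ be the best regret ratio that one model can have simultaneously at all cutoffs in $K$. We prove that

$$\rho^*(\{1,\dots,k\})=\log_2k+O(1),\qquad H(K)-2\le\rho^*(K)\le O(1+H(K)),$$

where $H(K)$ is the local entropy defined in Section 2. All constants are absolute. Thus, the cutoffs $1,2,4,8,\dots$ can all be served at a constant ratio, whereas serving every cutoff adds one unit to the ratio each time the list doubles in length. The upper bounds need $O(\log m)+\mathrm{poly}(k)$ classifier calls per training example and use one random index at prediction time. A deterministic variant has ratio $O(\log(k+1))$ and needs only $O(\log m)$ calls per training example and per predicted label.

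Section 2 states the problem. Section 3 describes filter networks, and Section 4 proves the regret bounds. Section 5 discusses related approaches, Section 6 gives extensions, and Section 7 concludes.

## 2 Problem statement

Let $(\boldsymbol x,y)$ be drawn from a distribution $P$ with labels in $\mathcal Y=\{1,\dots,m\}$, and write $p_y=P(y\mid\boldsymbol x)$. Fix a nonempty set $K$ of cutoffs with $k=\max K<m$. A prediction is a list $\pi=(\pi_1,\dots,\pi_k)$ of distinct labels. For $C\subseteq\mathcal Y$, let $\sigma_j(C)$ be the sum of the $j$ largest values $p_y$ with $y\in C$. The conditional regret for recall at $j$ is

$$\mathrm{reg}_j(\pi,p)=\sigma_j(\mathcal Y)-\sum_{i\le j}p_{\pi_i}.$$

If $C'\subseteq C$ and $|C'|\ge k$, the $i$th largest value in $C$ is at least the $i$th largest in $C'$. Hence

$$\sigma_j(C)-\sigma_j(C')\le\sigma_k(C)-\sigma_k(C')\qquad(j\le k).\tag{1}$$

A *query* is a vector $c\in\mathbb R^m$. It turns $(\boldsymbol x,y)$ into a binary example of class $\operatorname{sign}c(y)$ and weight $|c(y)|$. A classifier that gives the answer $s\in\{-1,1\}$ at $\boldsymbol x$ has conditional weighted regret $(-s\langle c,p\rangle)_+$. A *match* of weight $w$ between labels $a$ and $b$ is the query $w(\mathbf 1_a-\mathbf 1_b)$. Its answer declares a winner, and its regret is $w(p_{\rm loser}-p_{\rm winner})_+$.

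A *reduction* poses finitely many queries, each chosen in view of the earlier answers, and then outputs a list, possibly at random. A sequence of queries and answers is a *run*. We write $B(p)$ for the sum of the regrets in a run. The *load* $W$ is the supremum of $\sum_c|c(y)|$ over all runs and labels. It is the total weight that one training example can receive, analogous to the importance depth of [4]. The average binary regret is $\mathbb E_{\boldsymbol x}B(p)/W$.

The reduction has *regret ratio* $\rho$ for $K$ if, for all distributions and all binary classifiers, its expected regret at each $j\in K$ is at most $\rho$ times the average binary regret. Since $P$ may be concentrated on one instance, this is equivalent to

$$\mathbb E_\pi\,\mathrm{reg}_j(\pi,p)\le\frac{\rho}{W}B(p)\quad\text{for all runs, all }p\in\mathbb R_{\ge0}^m,\text{ and all }j\in K.\tag{2}$$

Both sides are homogeneous, so $p$ need not be normalized. In particular, a reduction whose regret is at most $B(p)$ has ratio at most $W$. We denote the infimum of the ratios by $\rho^*(K)$.

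For reductions that use only matches, it suffices to check (2) on indicator vectors. Indeed, with the run fixed and $S_\theta=\{y:p_y>\theta\}$, each of $p_a$, $\sigma_j(C)$ and $(p_a-p_b)_+$ is the integral over $\theta\ge0$ of its value at $\mathbf 1_{S_\theta}$. We call this the *threshold argument*. A match is a *fault* for a set $S$ if its loser is in $S$ and its winner is not. Then $B(\mathbf 1_S)$ is the total weight of the faults.

Finally, view each $j\in K$ as a cut between positions $j$ and $j+1$. The cuts divide an interval $I\subseteq\{1,\dots,m\}$ into blocks of sizes $n_1,n_2,\dots$. The *local entropy* of $K$ is

$$H(K)=\max_I\sum_i\frac{n_i}{|I|}\log_2\frac{|I|}{n_i}.$$

It never exceeds $\log_2(|K|+1)$, with equality for $K=\{1,\dots,k\}$. For $K=\{1,2,4,\dots,2^q\}$, block sizes decay geometrically, and $H(K)=O(1)$.

## 3 Filter networks

A filter network first discards most labels and then ranks the remaining ones. Both stages use only matches.

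### 3.1 Training and inference

A comparator network consists of wires and layers of disjoint comparators. We place one label on each wire and let each comparator be a match that sends its winner to a designated wire. An FT is the special case in which losers never play again.

Classifiers are trained layer by layer. An example $(\boldsymbol x,y)$ follows the label $y$ forward, and each classifier on its way learns to predict which of its two input wires carries the true label. For inference, an output wire is traced backward. Either operation calls at most one classifier per layer.

**Lemma 1.** *Run a comparator network on the values $\mathbf 1_S$, with $F$ faults. On any set of output wires, the number of ones differs by at most $F$ from the number in the fault-free run.*

*Proof.* Applying a correct comparator to two binary vectors does not increase their Hamming distance, and a fault changes two coordinates. The two outputs are therefore at distance at most $2F$. They contain equally many ones, so each has at most $F$ ones that the other lacks. ∎

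By the threshold argument, a sorting network on a label set $C$, with matches of unit weight, returns a ranking with

$$\sigma_j(C)-\sum_{i\le j}p_{\pi_i}\le B(p)\quad\text{for all }j.\tag{3}$$

This already gives a consistent ranking method, but its ratio is bounded only by the depth of the network, which grows with $m$.

We use two results of Ajtai, Komlós and Szemerédi [2]; see also [12]. First, $n$ wires can be sorted in depth $O(\log n)$. Second, for every $\epsilon>0$ and $n$ there is an *$\epsilon$-halver* on $n$ upper and $n$ lower wires, with depth bounded in terms of $\epsilon$ alone. Each of its comparators joins an upper and a lower wire and sends the larger value up. On a binary input with $b\le n$ ones, it leaves at most $\epsilon b$ ones on lower wires.

From this we obtain a constant-depth *separator* for $n$ upper and at most $2n$ lower wires. Pad the lower side with zeros to size $2n$, and apply a $\frac1{10}$-halver to the upper side and each half of the lower side in turn. The padding never moves and can be deleted. Given $b$ ones, the separator puts at least $\frac45\min(b,n)$ of them on upper wires. The case $b>n$ follows from the monotonicity of comparators.

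### 3.2 Discarding labels

**Lemma 2.** *For $n>k$, there is a weighted comparator network on $n$ wires, of depth $O(\log n)$ and load $O(1)$, with the following property. Given a label set $C$, it places on fixed wires a set $C'$ with $k<|C'|=O(k\log n)$ and*

$$\sigma_k(C)-\sigma_k(C')\le B(p).$$

*Proof.* Let $L=\lceil\log_2n\rceil+2$. If $n\le(3L+1)k$, keep all labels. Otherwise, arrange the wires in levels $0,\dots,h$. Levels $0,\dots,3L$ have $k$ wires each. Every later level is twice as large as the previous one, except that the last may be incomplete. Thus $h\le4L$.

In round $t=1,\dots,T$, where $T=4h$, apply a separator to levels $i$ (upper) and $i+1$ (lower) for every $0\le i<h$ with $i\equiv t\pmod 2$. Give each match weight $2/L$, and let $C'$ be the final content of levels $0,\dots,3L$. The depth is $O(L)$, so the load is $O(1)$.

Fix $S\subseteq C$. For $-1\le i\le h$, let $N_t(i)$ count the members of $S$ in levels $0,\dots,i$ after round $t$, and put

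$$d_t(i)=\big(\min(k,|S|)-N_t(i)\big)_+.$$

Consider the separator on levels $i,i+1$ in round $t$. Suppose it receives $b$ members of $S$ and has $F_t(i)$ faults. By Lemma 1, it puts at least $\frac45\min(b,k)-F_t(i)$ of them in level $i$. Moreover, $N_t(i-1)=N_{t-1}(i-1)$ and $\min(b,k)\ge d_{t-1}(i-1)-d_{t-1}(i+1)$. Therefore

$$d_t(i)\le\tfrac15d_{t-1}(i-1)+\tfrac45d_{t-1}(i+1)+F_t(i).\tag{4}$$

The function $a_t(i)=k2^{-i}\big(1+2^h(4/5)^t\big)$ satisfies $\frac15a_{t-1}(i-1)+\frac45a_{t-1}(i+1)\le a_t(i)$. Hence $e_t(i)=(d_t(i)-a_t(i))_+$ also satisfies (4), and it vanishes for $t=0$, for $i=-1$, and for $i=h$. Summing over $i\equiv t$ and inducting on $t$ gives

$$\sum_{i\equiv T}e_T(i)\le F,$$

where $F$ is the total number of faults.

Since $(4/5)^4<1/2$, we have $a_T(i)\le2k2^{-i}\le1/2$ for $i\ge L$. Let $d=d_T(3L)$, which is an integer. If $d\ge1$, each of the $L$ levels $i\equiv T$ in $(L,3L]$ has $e_T(i)\ge d-1/2\ge d/2$. In all cases, then, $d\le2F/L=B(\mathbf 1_S)$. As $d=\min(k,|S|)-\min(k,|S\cap C'|)$, the threshold argument finishes the proof. ∎

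### 3.3 Ranking the remaining labels

Let $w_{ij}\ge0$ be weights on the pairs $i<j$ of $n$ positions. Their *degree* is the largest total weight of the pairs containing one position. The weighted disorder of a ranking is

$$V_w(\pi,p)=\sum_{i<j}w_{ij}\,(p_{\pi_j}-p_{\pi_i})_+.$$

If we could guess a ranking and all the matches prescribed by $w$ confirmed it, then $B(p)$ would equal $V_w(\pi,p)$. Algorithm 1 achieves the same bound for arbitrary answers, with almost the same load.

**Algorithm 1** (Rating tournament)

1. Input: $n$ labels and weights $w$ of degree at most $\Delta$, where $\Delta\ge1$.
2. Put $\gamma=1/(2\Delta)$ and $\Delta'=\Delta+1$. Obtain $w'$ from $w$ by adding $\gamma$ to each pair $(i,i+1)$.
3. Let $N_0$ be the least power of two that is at least $2n^6\Delta'^2/\gamma^6$. Put $N=N_0+\lfloor\gamma N_0\rfloor$ and $M=n\Delta'\sqrt N/\gamma^2$. Set all ratings to zero.
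4. For $t=1,\dots,N$, let $\pi^t$ order the labels by decreasing rating, with ties broken by wire number. For all $i<j$, play $\pi^t_i$ against $\pi^t_j$ with weight $w'_{ij}/((1-\gamma)N_0)$. If $\pi^t_j$ wins, transfer $w'_{ij}$ rating points from $\pi^t_i$ to $\pi^t_j$.
5. Call a pair (label, position) *rare* if it occurs in fewer than $M$ rounds. Retain the first $N_0$ rankings that contain no rare pair.

**Lemma 3.** *Algorithm 1 is well defined, plays $\mathrm{poly}(n,\Delta)$ matches, and has load at most $\Delta+5$. The average of $V_w(\pi,p)$ over the retained rankings is at most $B(p)$.*

*Proof.* At most $n^2M\le\gamma N_0$ rounds contain a rare pair, so $N_0$ rankings can be retained. The load is at most $\Delta'(1+\gamma)/(1-\gamma)\le(\Delta+1)(1+4\gamma)\le\Delta+5$.

Let $r_t$ be the rating vector after round $t$, and let $u_t=r_t-r_{t-1}$. Points only move to labels whose rating is no higher, so $\langle r_{t-1},u_t\rangle\le0$. Also $\|u_t\|_2^2\le n\Delta'^2$. Hence $\|r_N\|_2^2\le Nn\Delta'^2$, and for every set $S$,

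$$\langle r_N,\mathbf 1_S\rangle\le n\Delta'\sqrt N=\gamma^2M.$$

Write $q=\mathbf 1_S$, and consider $a=\pi_i^t$ and $b=\pi^t_j$ with $i<j$. If $a$ wins, the indicator of a fault is $(q_b-q_a)_+$. If $b$ wins, it is $(q_b-q_a)_+-(q_b-q_a)$. Let $F$ be the total $w'$-weight of the faults. Summing over all matches gives

$$R:=\sum_{t=1}^NV_{w'}(\pi^t,q)=F+\langle r_N,q\rangle\le F+\gamma^2M.$$

If every retained ranking puts $S$ first, all of them have disorder zero. Otherwise, a retained ranking puts a member of $S$ at a position beyond $|S|$. This pair is not rare, so at least $M$ rounds fail to put $S$ first. In each of them, some non-member immediately precedes a member, which contributes at least $\gamma$ to $R$. Thus $R\ge\gamma M$, and so $R\le F+\gamma R$.

In both cases, the average disorder of the retained rankings is at most $F/((1-\gamma)N_0)=B(\mathbf 1_S)$. The threshold argument gives the claim. ∎

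## 4 Regret bounds

### 4.1 A lower bound for all reductions

We give the gaps between label probabilities widely separated orders of magnitude. Each query can then protect only one gap, so the weights needed for different gaps add up.

**Theorem 1.** *For every $K$, $\rho^*(K)\ge H(K)-2$. Moreover, $\rho^*(\{1,\dots,k\})\ge\lfloor\log_2(k+1)\rfloor$.*

*Proof.* Take a reduction with ratio $\rho$ and an interval $I=\{a,\dots,b\}$. Split $I$ recursively as follows. If an interval $J$ consists of several blocks, choose a block containing the midpoint of $J$, and split $J$ at the end of that block nearest to the midpoint. This end is a cut inside $J$.

List the split intervals as $J_1,\dots,J_s$, with parents before children. Let $k_i\in K$ be the cut used for $J_i$, and let $\mu_i$ be the size of its smaller part. We first show that

$$\rho\,|I|\ge\sum_{i=1}^s2\mu_i.\tag{5}$$

Put $k_{-1}=a-1$ and $k_0=b$. Let $\chi_i$ be the indicator of the labels $1,\dots,k_i$, and define

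$$p=\sum_{i=-1}^s\delta^i\chi_i.$$

The *index* of a query $c$ is the least $i$ with $\langle c,\chi_i\rangle\ne0$. Fix the run in which every query is answered by the sign of this inner product, and by $+1$ if there is no such $i$. The run does not depend on $\delta$. For small $\delta>0$, it has $B(p)=0$. Since $p$ drops strictly after label $k_i$, (2) forces the first $k_i$ entries of the output to be the set $\{1,\dots,k_i\}$ almost surely, for each $i\ge1$.

Fix $i\ge1$, and let $J_i^+$ be the part of $J_i$ after the cut. Consider

$$p'=p+\eta\mathbf 1_{J_i^+},\qquad\eta=\delta^{i-1/2}.$$

The values of $p$ within $J_i$ differ by at most $2\delta^i$. Exchanging $\mu_i$ labels between the two parts of $J_i$ therefore shows that the output has regret at least $\mu_i\eta(1-2\sqrt\delta)$ at cutoff $k_i$ under $p'$.

Both boundaries of $J_i$ occur among $k_{-1},\dots,k_{i-1}$. The queries thus fall into three classes under $p'$.

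- A query of index less than $i$ is still answered correctly for small $\delta$, because its leading term dominates $\eta$.
- A query of larger index than $i$, or of no index, is orthogonal to $\mathbf 1_{J_i^+}$. Its regret remains zero.
- A query of index $i$ sums to zero over $J_i$. Its regret is at most $\eta|\langle c,\mathbf 1_{J_i^+}\rangle|\le\frac\eta2\sum_{y\in I}|c(y)|$.

Applying (2) to $p'$ and letting $\delta\to0$ yields

$$2\mu_i\le\frac\rho W\sum_{c\text{ of index }i}\ \sum_{y\in I}|c(y)|.$$

Each query has at most one index, and each label receives weight at most $W$. Summing over $i$ proves (5).

Let $\beta_i$ be the size of the block chosen in $J_i$. The cut is within $\beta_i/2$ of the midpoint, so $2\mu_i\ge|J_i|-\beta_i$. Each choice of a block uses up one of its two ends, so $\sum_i\beta_i\le2|I|$. Finally, the splits define a prefix code for the blocks, with expected length $\sum_i|J_i|/|I|$. This is at least the entropy of the blocks. Choosing $I$ to attain $H(K)$ proves the first claim.

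For the second claim, take $I=\{1,\dots,2^h\}$ with $h=\lfloor\log_2(k+1)\rfloor$. Every split is an exact halving, and the right side of (5) equals $h|I|$. ∎

### 4.2 Matching upper bounds

We say that weights $w$ on $n$ positions *certify* a cutoff $j$ if $\mathrm{reg}_j(\pi,p)\le V_w(\pi,p)$ for all rankings $\pi$ of $n$ labels and all $p$. By Lemma 3, it remains to find such weights with small degree. We write $q_i=p_{\pi_i}$.

**Lemma 4.** *The weights*

$$w_{ij}=\frac1{2\ln2}\Big(\frac1{j-i}+\frac12[\![j=i+1]\!]\Big)$$

*certify all cutoffs and have degree at most $\log_2n+3$.*

*Proof.* The degree is at most $(2(1+\ln n)+1)/(2\ln2)\le\log_2n+3$. By the threshold argument, we may assume that $q$ is a binary word. Let $\Phi(q)$ be the sum of $1/(j-i)$ over all $i<j$ with $q_i=0$ and $q_j=1$.

Deleting a symbol never increases $\Phi$. To see this, delete a one at position $t$, and consider a zero at $i<t$. It loses the term $1/(t-i)$, while its other terms grow in total by at most

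$$\sum_{d>t-i}\Big(\frac1{d-1}-\frac1d\Big)=\frac1{t-i}.$$

All remaining terms are unchanged. Deleting a zero is symmetric.

The regret at a cutoff is the smaller of the number of zeros before it and the number of ones after it. If this number is $a\ge1$, then $q$ contains the subsequence $0^a1^a$. Therefore

$$\Phi(q)\ge\sum_{u,v=1}^a\frac1{u+v-1}=2a\sum_{d=a+1}^{2a}\frac1d\ge2a\ln2-\frac12,$$

where the last step is the trapezoid bound for $\int_a^{2a}dx/x$. The word also has a zero immediately followed by a one, which supplies the missing $1/2$. ∎

For general $K$, only some positions can afford long-range matches. The next construction lets each position take part in $O(1+H(K))$ scales, beginning near its distance to the closest cut.

**Lemma 5.** *For $k<n\le m$, there are weights on $n$ positions, of degree $O(1+H(K))$, that certify every cutoff in $K$.*

*Proof.* Let $D(z)=\min_{j\in K}\max(j+1-z,\,z-j)$ be the distance from position $z$ to the closest cut. This function is 1-Lipschitz. Put $\Lambda=\lceil2H(K)+6\rceil$, and call $z$ *$t$-good* if $D(z)\ge2^{t-\Lambda}$.

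At least half of any interval $I$ of length $2^t$ is $t$-good. Indeed, the $i$th position of a block of $I$ of size $b$ has $D\ge\tilde D:=\min(i,b+1-i)$. The product of $\tilde D$ over the block is $\lceil b/2\rceil!\,\lfloor b/2\rfloor!\ge(b/2e)^b$. Hence the nonnegative quantity $\log_2(2^t/\tilde D)$ has average at most $H(K)+3$ over $I$, and Markov's inequality applies.

For $t\ge0$, let $G_t$ consist of the pairs of positions at distance at most $2^{t+3}$ whose $D$-values both lie in $[2^{t-\Lambda},2^{t+5}]$. Define

$$w_{zz'}=[\![\,|z-z'|\le3\,]\!]+\sum_{t\ge0}12\cdot2^{-t}\,[\![\{z,z'\}\in G_t]\!].$$

A position occurs in at most $\Lambda+6$ of the graphs $G_t$, so the degree is at most $6+192(\Lambda+6)$.

Fix $j\in K$. The regret at $j$ is a sum of terms $q_v-q_u$ over disjoint pairs with $u\le j<v$. For each pair, we construct a random decreasing path from $v$ to $u$. The term $q_v-q_u$ is at most the sum of $(q_z-q_{z'})_+$ over the steps $z\to z'$ of this path. It therefore suffices to show that the expected number of paths using $\{z,z'\}$ is at most $w_{zz'}$.

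If $v-u\le3$, take a single step. Otherwise, choose $T$ with $2^{T+2}\le v-u<2^{T+3}$, and put $t_v=\min(T,\lfloor\log_2D(v)\rfloor)$. Since $D(v)\le v-u$, we have $2^{t_v}\le D(v)<2^{t_v+3}$. For $t=t_v,\dots,T$, independently choose $z_t$ uniformly among the $t$-good positions in the window

$$\{v-d:2^t\le d<2^{t+1}\}.$$

Define $t_u$ and $z'_t$ in the same way, with windows of positions $u+d$. The path is

$$v,\ z_{t_v},\dots,z_T,\ z'_T,\dots,z'_{t_u},\ u.$$

It is decreasing, and $2^{t-\Lambda}\le D(z_t),D(z'_t)\le2^{t+4}$. Consequently, its first step lies in $G_{t_v}$, the step $z_t\to z_{t+1}$ lies in $G_t$, and its middle step lies in $G_T$. The second half is symmetric.

Now fix $t$ and a pair in $G_t$. A given position is chosen from a $t$-th window with probability at most $2\cdot2^{-t}$, and it lies in the $t$-th window of at most $2^t$ starting points. The expected number of uses of the pair at scale $t$ is thus at most

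- $2\cdot2^{-t}$ as a first step, because the starting point is determined;
- $2^t(2\cdot2^{-t})(2\cdot2^{-t-1})=2\cdot2^{-t}$ as a step $z_t\to z_{t+1}$;
- $2^t(2\cdot2^{-t})^2=4\cdot2^{-t}$ as a middle step.

The second halves of the paths add at most $4\cdot2^{-t}$. The total is at most $12\cdot2^{-t}$, as required. ∎

We can now state the main result.

**Theorem 2.** *For every $K$, there is a reduction with regret ratio $O(1+H(K))$. For $K=\{1,\dots,k\}$, there is one with ratio at most $\log_2k+O(1)$. Both use only matches. They need $O(\log m)+\mathrm{poly}(k)$ classifier calls per training example, and $O(k\log m)+\mathrm{poly}(k)$ calls per predicted list.*

*Proof.* Apply Lemma 2 twice to obtain $\mathcal Y\supseteq C_1\supseteq C_2$, with

$$n:=|C_2|=O\big(k\log(k+1)+k\log\log m\big).$$

Run Algorithm 1 on $C_2$, and output the first $k$ entries of a uniformly random retained ranking.

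For general $K$, use the weights of Lemma 5. For $K=\{1,\dots,k\}$, add the weights of Lemma 5 for the single cutoff $k$ to the weights of Lemma 4 on the first $k$ positions. This sum has degree at most $\log_2k+O(1)$. It certifies each $j\le k$: if $C_3$ is the set of the first $k$ labels of a ranking $\pi$, then (1) gives

$$\sigma_j(C_2)-\sum_{i\le j}p_{\pi_i}\le\big[\sigma_k(C_2)-\sigma_k(C_3)\big]+\Big[\sigma_j(C_3)-\sum_{i\le j}p_{\pi_i}\Big],$$

and the two sets of weights bound the two brackets.

In either case, for $j\in K$,

$$\mathrm{reg}_j(\pi,p)=\big[\sigma_j(\mathcal Y)-\sigma_j(C_1)\big]+\big[\sigma_j(C_1)-\sigma_j(C_2)\big]+\Big[\sigma_j(C_2)-\sum_{i\le j}p_{\pi_i}\Big].$$

By (1) and Lemmas 2 and 3, each bracket is at most the binary regret of its stage, the last one in expectation. The ratio is therefore at most the load, which exceeds the degree of the weights by $O(1)$.

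Algorithm 1 refers to labels only through their wires. Running it in full takes $\mathrm{poly}(n)\le\mathrm{poly}(k)+O(\log m)$ calls. A training example is traced forward through the first two stages, and each of the $k$ output labels is traced backward through them. Every trace takes $O(\log m)$ calls. ∎

Theorems 1 and 2 give the bounds announced in the introduction. They also show that queries comparing whole sets of labels improve on plain matches by at most an additive constant when all cutoffs up to $k$ are served.

## 5 Relation to other approaches

### 5.1 Probabilistic classifier trees

If a PCT ranks labels exactly by its estimate $Q$, its conditional regret at every cutoff is at most $\|P(\cdot\mid\boldsymbol x)-Q(\cdot\mid\boldsymbol x)\|_1$. Pinsker's inequality turns this into the bound $\sqrt{2\,\mathrm{reg}_{\log}(Q)}$, as in [6]. Wydmuch et al. [15] prove square-root bounds for precision at $k$ in multi-label trees, and Zhuo et al. [17] study calibration of tree models under beam search.

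The PCT bound does not depend on $K$. Theorem 1 shows that no linear bound in terms of binary classification regret can share this property. Its proof uses nearly tied labels, so it does not exclude bounds with a weaker dependence on the binary regret.

### 5.2 Filter trees and ranking reductions

The closest earlier work is that of Beygelzimer, Langford and Ravikumar [4], who treat $K=\{1\}$ and prove constant upper and lower bounds on the ratio. They normalize the binary regret by the expected weight of an example, which is at most $W$. Our upper bounds therefore hold under their convention too. So does the lower bound $\lfloor\log_2(k+1)\rfloor$: in its proof, the normalized $p'$ tends to the uniform distribution on $I$, and only the average weight over $I$ is used. The lower bound for general $K$ is specific to normalization by the load.

Balcan et al. [3] and Ailon and Mohri [1] reduce ranking to classification with constant ratios. They consider one fixed pairwise loss, and average the binary regret over all pairs of items.

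### 5.3 Sorting and selection

The entropy of the gaps between requested ranks is known to govern the number of comparisons in error-free multiple selection [7,8]. Here a local version of it governs the sensitivity to errors, even for queries that are not comparisons. Networks with faulty comparators are studied in [9,16], mainly with the aim of an exactly sorted output.

Several of our tools are classical. Halvers were used for selection by Pippenger [13]. The bound on the ratings in Lemma 3 is the argument behind the perceptron [11] and Blackwell's approachability theorem [5]. Routing through random intermediate points, as in Lemma 5, goes back to [14].

## 6 Extensions of filter networks

Randomization and the $\mathrm{poly}(k)$ term can both be removed at the expense of a constant factor in the ratio.

**Theorem 3.** *For $K=\{1,\dots,k\}$, there is a deterministic reduction with ratio $O(\log(k+1))$. It needs $O(\log m)$ classifier calls per training example and $O(\log m)$ calls to return the label at any requested position.*

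*Proof.* Compute $C_2$ as in Theorem 2. If $k\ge\log\log m$, then $|C_2|=O(k^2)$. We sort $C_2$ by a network of depth $O(\log(k+1))$ and apply (3).

Otherwise, $|C_2|=O((\log\log m)^2)$. Run Algorithm 1 with the weights of Lemma 5 for the single cutoff $k$. Write $N_0=2^b$, and let $\tau_y$ be the fraction of retained rankings that have $y$ among their first $k$ entries. Then $\sum_y\tau_y=k$, and $\sigma_k(C_2)-\langle\tau,p\rangle$ is at most the binary regret of this stage.

We round $\tau$ bit by bit, as in [10]. For $i=b,\dots,1$, the labels for which $\tau_y$ is an odd multiple of $2^{-i}$ are even in number. Pair them in matches of weight $2^{-i}$, and move mass $2^{-i}$ from each loser to the winner. A match decreases $\langle\tau,p\rangle$ by at most its regret. The rounding has load less than one, and ends with the indicator of a set $C_3$ of size $k$. The tournament and the rounding together take $O(\log m)$ calls and have load $O(1)$.

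Finally, sort $C_3$. By (1) and (3), the regret at every $j\le k$ is at most $B(p)$. The total load is $O(\log(k+1))$, and the tracing costs are as before. ∎

The ratio is optimal up to a constant by Theorem 1. So is the cost of $O(k\log m)$ calls per list, since a consistent deterministic reduction must be able to output all $m!/(m-k)!\ge m^{k/2}$ lists.

Next, consider a measure that gives reward $g_j$ when the true label is at position $j$, where $1\ge g_1\ge\dots\ge g_k\ge g_{k+1}=0$. Discounted cumulative gain and reciprocal rank are examples. Its regret is $\sum_j(g_j-g_{j+1})\,\mathrm{reg}_j$. One network with ratio $\log_2k+O(1)$ therefore serves all such measures. If $g$ is known before training, we can instead mix the single-cutoff weights of Lemma 5 with coefficients $g_j-g_{j+1}$, which gives ratio $O(1)$. The logarithm is thus the price of leaving the measure open.

The upper bounds also apply to multi-label classification, since they hold for every nonnegative $p$. Let $p$ be the vector of marginal probabilities, and give an example with label set $A$ the signed weight $\sum_{y\in A}c(y)$. The conditional regret for precision at $j\in K$ is then at most $B(p)/j$.

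## 7 Conclusion

We determined what a reduction to binary classification must pay to serve many cutoffs with one model. The optimal regret ratio is $\log_2k+O(1)$ for all cutoffs up to $k$, and $\Theta(1+H(K))$ for an arbitrary set $K$.

Filter networks keep the linear regret bound and the logarithmic cost of FTs, and they can rank labels. PCTs remain simpler and can be trained in parallel, whereas filter networks are trained sequentially. The constants in our constructions are large, and we make no claim about their empirical performance.

Two questions remain open. We do not know whether deterministic reductions can attain $\log_2k+O(1)$, or whether $\rho^*(K)=(1+o(1))H(K)$ whenever $H(K)\to\infty$.

## References

1. Ailon, N., Mohri, M.: An efficient reduction of ranking to classification. In: COLT (2008)
2. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica 3 (1983)
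3. Balcan, M.F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., Sorkin, G.B.: Robust reductions from ranking to classification. In: COLT (2007)
4. Beygelzimer, A., Langford, J., Ravikumar, P.: Error-correcting tournaments. In: ALT (2009). arXiv:0902.3176
5. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics 6 (1956)
6. Dembczyński, K., Kotłowski, W., Waegeman, W., Busa-Fekete, R., Hüllermeier, E.: Consistency of probabilistic classifier trees. In: ECML PKDD (2016)
7. Dobkin, D., Munro, J.I.: Optimal time minimal space selection algorithms. Journal of the ACM 28 (1981)
8. Kaligosi, K., Mehlhorn, K., Munro, J.I., Sanders, P.: Towards optimal multiple selection. In: ICALP (2005)
9. Leighton, T., Ma, Y., Plaxton, C.G.: Breaking the $\Theta(n\log^2n)$ barrier for sorting with faults. Journal of Computer and System Sciences 54 (1997)
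10. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European Journal of Combinatorics 7 (1986)
11. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata (1962)
12. Paterson, M.S.: Improved sorting networks with $O(\log N)$ depth. Algorithmica 5 (1990)
13. Pippenger, N.: Selection networks. SIAM Journal on Computing 20 (1991)
14. Valiant, L.G., Brebner, G.J.: Universal schemes for parallel communication. In: STOC (1981)
15. Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., Dembczyński, K.: A no-regret generalization of hierarchical softmax to extreme multi-label classification. In: NeurIPS (2018)
16. Yao, A.C., Yao, F.F.: On fault-tolerant networks for sorting. SIAM Journal on Computing 14 (1985)
17. Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., Gai, K.: Learning optimal tree models under beam search. In: ICML (2020)
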